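# The Price of Absence

Claude

*Autonomous unpublished manuscript*

### The Dimension of Every Boolean Gate under Unrestricted Encoding

**Abstract.** A layer that stores $k$ active features out of $m$ can evaluate all pairwise conjunctions from $2k$ dimensions, provided its encoder may be nonlinear. We ask what the other Boolean gates cost under the same freedom, when $m$ is large in terms of $k$. Pairwise disjunction needs exactly $k(k+3)$ dimensions, and $r$-way disjunction needs exactly $2\binom{k+r}{r}-2$. With one dimension fewer, almost every input has a wrong output. For an arbitrary gate $g$, the dimension is $k^{w(g)}$ up to a polylogarithmic factor, where $w(g)$ is the least width of a decision list for $g$ that tests only for absent features. For threshold gates the bounds match up to a constant. The lower bounds assume nothing about margins or precision.

**Keywords:** computation in superposition, nonlinear encodings, sign-rank, decision lists, sharp thresholds, Ramsey theory

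## 1 Introduction

A sparse input activates $k$ of $m$ features. A layer stores it as a vector in $\mathbb R^d$, and one threshold unit for each $r$-tuple of features evaluates a Boolean gate on that tuple. When the vector is a sum of Gaussian feature directions, Li et al. (2026) find thresholds of order $k\log m$ for every fixed threshold gate. The gate affects only the constant. They also observe that a nonlinear encoder brings pairwise conjunction down to $2k$ dimensions, however large $m$ is. Does a free encoder make every gate that cheap?

Pairwise disjunction shows that it does not. For large $m$ it needs $k(k+3)$ dimensions, whatever the encoder and the readouts. This one number is the threshold for a vanishing expected error count, for correctness with high probability, and for correctness on every input. With a free encoder, the gate determines an exponent (Table 1).

**Table 1.** Optimal dimension for large $m$. Below the lower bound the success probability tends to zero. At the upper bound every input is read correctly.

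| Gate | Exponent | Lower bound | Upper bound |
|---|---|---|---|
| $z_1\wedge z_2$ | $1$ | $2k-2$ | $2k$ |
| $z_1\wedge\neg z_2$ | $1$ | $2k$ | $2k$ |
| $z_1\vee z_2$ | $2$ | $k(k+3)$ | $k(k+3)$ |
| $\mathrm{MAJ}_3$ | $2$ | $k^2+k-2$ | $2k^2+3k$ |
| $\mathrm{OR}_r$ | $r$ | $2\binom{k+r}r-2$ | $2\binom{k+r}r-2$ |
| any $g$ | $w=w(g)$ | $c_r(k/\log k)^w$ | $\binom{2k+w}w-1$ |

The exponent counts absences. The $2k$-dimensional code stores the coefficients of $p_S(y)=\prod_{j\in S}(y-j)^2$, where $S$ is the active set. This polynomial vanishes at active features and takes positive values of uncontrolled size elsewhere. A sum of its values detects that at least one of several features is absent. Detecting that all of them are absent takes a product, and products of $w$ values span about $k^w$ dimensions. Let $w(g)$ be the number of absences that a decision list for $g$ must test at once. We prove that no encoder improves on this exponent:
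$$d=k^{w(g)+o(1)}.\tag{1}$$

**Results.** Any sequence of successful layers yields a normal form over an ordered field (Section 3). Counting its terms gives the exact threshold for disjunction (Theorem 4.1). The main result is the law (1) for every Boolean gate (Theorem 5.1). Its difficulty is cancellation: when a feature is active, the leading terms of a score can cancel and expose a new expansion. The conjunction code works in exactly this way. For threshold gates the exponent is a sensitivity, and the logarithm disappears (Theorem 6.1).

**Previous work.** Li et al. (2026, Section 8.3) give the conjunction code and a lower bound of order $k$. Garg et al. (2026) bound linear encoders. With a free encoder the problem is one of sign-rank. For $r=1$ the value $2k+1$ is classical (Alon et al., 1985, 2016; see Bangachev et al., 2026). Hatami et al. (2022) prove that Boolean combinations of equality tests have bounded sign-rank, and Göös et al. (2025) extend this. Our general upper bound uses their device of squaring and weighting lexicographically. Spectral methods give lower bounds for gates such as parity (Forster, 2002; Razborov and Sherstov, 2010). Recent advances treat Gap Hamming Distance (Frick et al., 2026) and intersections of halfspaces (Bun and Juvekar, 2026). We know of no earlier bound superlinear in $k$ for any fixed threshold gate, and of no earlier determination of the exponent for all gates.

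The proofs borrow several tools. Homogenization follows Ehrenfeucht and Mostowski (1956). Lemma 3.3 is a version of Pór's (2018) theorem on vector sequences; see also Bukh and Matoušek (2014). Lemma 3.4 is the invariant form of a theorem of Fishburn and Graham (1993). Lemma C.2 is modelled on the reverse Sauer inequality (Bollobás and Radcliffe, 1995). The number $\binom{k+r}r$ also appears in the two-families theorem of Bollobás (1965).

## 2 Model and criteria

Fix a nonconstant $g:\{0,1\}^r\to\{0,1\}$. The support $S$ is a uniformly random $k$-subset of $[m]$.

**Encoders and readouts.** A gate is a tuple $I$ of $r$ distinct features. Its target is $g(z)$, where $z_l=\mathbf 1\{I_l\in S\}$. A *layer* of dimension $d$ consists of an arbitrary map $\varphi$ from supports to $\mathbb R^d$ and an arbitrary pair $(v_I,\theta_I)$ for every gate. Gate $I$ outputs $\mathbf 1\{\langle v_I,\varphi(S)\rangle>\theta_I\}$.

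**Error criteria.** Let $X$ be the number of wrong outputs. Limits in $m$ are taken with $k$ fixed. Define two extreme thresholds:

- $d_+(g,k)$ is the least $d$ such that, for every $m$, some layer has $X=0$ on every support.
- $d_-(g,k)$ is the least $d$ such that the best value of $\mathbb P(X=0)$ does not tend to zero as $m\to\infty$.

The thresholds for the criteria $\mathbb EX\to0$ and $\mathbb P(X=0)\to1$ of Li et al. lie between them. We prove upper bounds on $d_+$ and lower bounds on $d_-$.

**Lists and sensitivity.** For $Z\subseteq[r]$, let $\bar g(Z)$ be the value of $g$ when exactly the positions in $Z$ are inactive. We use a one-sided form of the decision lists of Rivest (1987).

**Definition 2.1 (Absence width).** An *absence list* for $g$ is a sequence of rules $(Y_1,b_1),\dots,(Y_L,b_L)$, with $Y_j\subseteq[r]$ and $Y_L=\emptyset$, such that $\bar g(Z)=b_j$ for the first $j$ with $Y_j\subseteq Z$. The *absence width* $w(g)$ is the least possible value of $\max_j|Y_j|$.

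Let $s(g)$ be the maximum, over inputs, of the number of inactive positions whose individual activation changes $g$. The first applicable rule must contain all these positions, so $s(g)\le w(g)$.

Let $P$ be a family of subsets of $[r]$ that is closed under taking subsets. Call $Y\in P$ *decisive in $P$* if $\bar g$ is constant on $\{Z\in P:Z\supseteq Y\}$.

**Lemma 2.2 (Greedy lists).** *If every nonempty down-closed $P$ has a decisive member of size at most $c$, then $w(g)\le c$.*

*Proof.* Start with all subsets of $[r]$. Record a small decisive member and its value as the next rule, then delete its supersets. The family stays down-closed and shrinks, so repeat until it is empty. ∎

## 3 The normal form

Ramsey's theorem lets us assume that a layer depends only on the relative order of the features. Take the features to be $[k]\times\mathbb Q$, and call $\{a\}\times\mathbb Q$ *part* $a$. A point $x\in\mathbb Q^k$ stands for the support $\{(a,x_a):a\in[k]\}$. The *order type* of finitely many points and gates records the parts of their features and the order relations within each part.

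**Definition 3.1 (Homogeneous model).** A *homogeneous model* of $g$ of rank $D$ consists of an ordered field $K$ and vectors $\varphi(x),v_I\in K^D$ with the following properties.

- **(H1)** The score $M(x,I)=\langle v_I,\varphi(x)\rangle$ is positive when the target is $1$ and negative when it is $0$.
- **(H2)** The vectors $\varphi(x)$ at any $D$ distinct points are linearly independent.
- **(H3)** The truth of an integer polynomial inequality in the coordinates of these vectors depends only on the order type of their indices.

**Lemma 3.2 (Homogenization).** *The gate $g$ has a homogeneous model of rank $d_-(g,k)+1$. This also holds for partially defined $g$, when $X$ and (H1) ignore undefined targets.*

Identify nonzero $u,u'\in K$ when $1/n\le|u/u'|\le n$ for some positive integer $n$. The classes form an ordered abelian group $\Gamma$, which we write additively. The class $\ell(u)$ is the *size* of $u$, and $\ell(0)=-\infty$. The size of a finite sum is at most the largest size of a summand. If only one summand attains that size, it determines both the size and the sign of the sum.

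Put $J=(0,1)\cap\mathbb Q$. From now on, points lie in $J^k$ and gates use features in $[k]\times J$, unless stated otherwise.

**Lemma 3.3 (Expansion on slices).** *For every $B\subsetneq[k]$ there is an expansion*
$$M(x,I)=\sum_{j=1}^Dc_{B,j}(x_B,I)\,G_{B,j}(x),\tag{2}$$
*where each $G_{B,j}$ has a constant nonzero sign on $J^k$. The* profiles *$f_{B,j}=\ell(G_{B,j})$ have two properties.*

1. *For $j<j'$ and fixed $x_B$, the difference $f_{B,j'}-f_{B,j}$ strictly increases when the other coordinates are equal and increase together.*
2. *Comparisons between integer combinations of profile values and coefficient sizes depend only on the order type of the points and gates involved.*

We call the second property *invariance*.

**Lemma 3.4 (Leading coordinate).** *Let $F$ be a difference of two profiles and let $C\subseteq[k]$. Either $F$ is constant whenever $x_C$ is fixed, or there is a unique pair $(a,\epsilon)$, with $a\notin C$ and $\epsilon=\pm1$, such that*
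$$x_C=x'_C\ \text{ and }\ \epsilon(x'_a-x_a)>0\quad\Longrightarrow\quad F(x')>F(x).$$

Call $(a,\epsilon)$ the *lead of $F$ outside $C$*, and say that the lead is $0$ in the constant case. Enlarging $C$ without adding $a$ preserves the lead. The three lemmas are proved in Appendix B.

## 4 Disjunction: the exact threshold

For disjunction, a single dimension separates perfect computation from failure on almost every input.

**Theorem 4.1 (Disjunction law).** *For all $k,r\ge1$,*
$$d_-(\mathrm{OR}_r,k)=d_+(\mathrm{OR}_r,k)=2\binom{k+r}r-2.$$
*In any smaller dimension, every layer has $\mathbb EX\ge c_{k,r}\,m^{r-1}$ for all large $m$, where $c_{k,r}>0$.*

*Proof of the upper bound.* We construct a score $M_{k,r}(S,T)$ on $k$-sets and $r$-sets that is positive when they are disjoint and negative otherwise. Put $M_{k,0}=M_{0,r}=1$. For $k,r\ge1$, write $p=\max S$ and $q=\max T$, and set
$$M_{k,r}(S,T)=H^{2(p-q)}M_{k-1,r}(S\setminus\{p\},T)-H+H^{2(q-p)}M_{k,r-1}(S,T\setminus\{q\}).$$
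Choose $H$ large after fixing the two smaller scores. The first, second or third summand then determines the sign according as $p>q$, $p=q$ or $p<q$. In each case the sign is correct.

By Pascal's rule, $M_{k,r}$ is a sum of $2\binom{k+r}r-1$ products of a function of $S$ and a function of $T$. One of them is the constant $-H$, which becomes the bias. Negating the score gives disjunction. ∎

The converse is a case of a bound that holds for any gate.

**Proposition 4.2 (Sensitive inputs).** *Suppose that an input of a possibly partial gate $g$ has $t<k$ active positions and $s\ge1$ inactive positions whose individual activation flips $g$. Then*
$$d_-(g,k)\ge2\binom{k-t+s}s-2.$$

*Proof sketch.* When $x_a$ crosses a feature of the gate, the score changes sign twice. This requires three terms of (2), whose successive differences have lead $(a,+)$. These triples form a subdivided grid for every way of distributing $s$ features among the parts. An induction shows that the grids cannot share too many terms. See Appendix C.

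## 5 Every gate: the list law

Sensitivity examines one input and its neighbours. The exponent of a general gate depends on how all its inputs fit together.

**Theorem 5.1 (List law).** *Let $g$ be any nonconstant Boolean function of arity $r$, and let $w=w(g)$. There is $c_r>0$ such that, for all large $k$,*
$$c_r\Bigl(\frac k{\log k}\Bigr)^{w}\le d_-(g,k)\le d_+(g,k)\le\binom{2k+w}w-1.$$
*The upper bound holds for every $k$.*

*Proof of the upper bound.* Take an absence list of width $w$, and give gate $I$ the score
$$\sum_{j=1}^L(2b_j-1)\,H^{L-j}\prod_{l\in Y_j}p_S(I_l).\tag{3}$$
The $j$th product lies in $[1,m^{2kr}]$ if rule $j$ applies, and it vanishes otherwise. For $H>1+m^{2kr}$, the first applicable rule determines the sign. The score is a polynomial of degree at most $w$ in the $2k$ nonleading coefficients of $p_S$. Encode $S$ by the nonconstant monomials of degree at most $w$ in these coefficients. ∎

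*Proof sketch of the lower bound.* Arrange the profiles of all slices with $|B|\le r$ in one balanced search tree. The comparisons on a search path name only $O(\log k)$ parts. Each gate can be led down this tree while retaining a set of terms that no discarded term overtakes. The descent ends at a decisive set whose parts are all named on the path of one profile. By Lemma 2.2, we can force this set to have at least $w$ members. One profile therefore serves only $O(\log^wk)$ of about $k^w$ possibilities. See Appendix D.

Sensitivity alone can give the wrong exponent. Let $r=4$, and let $\bar g=1$ exactly on the sets $13,\ 23,\ 134,\ 234,\ 1234$. Inspection gives $s(g)=2$. No set of size at most two can be a first rule, and the rules $134,\ 234,\ 12,\ 13,\ 23,\ \emptyset$ form a list. Hence $w(g)=3$.

**Corollary 5.2 (Degree of the readout).** *Allow each gate to threshold a polynomial of fixed degree $q$ in the stored vector. Then $O(k)$ dimensions suffice for all $m$ if and only if $q\ge w(g)$.*

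*Proof.* If $q\ge w$, use (3) on the $2k$ coefficients. Conversely, a polynomial of degree $q$ in $d$ variables is affine in at most $(d+1)^q$ monomials. Theorem 5.1 then gives $d\ge k^{w/q-o(1)}$. ∎

## 6 Threshold gates

For the gates studied by Li et al., sensitivity and absence width agree.

**Theorem 6.1 (Threshold gates).** *Let $g$ be a nonconstant threshold function and let $s=s(g)$. Then $w(g)=s$, and as $k\to\infty$,*
$$(2-o(1))\frac{k^s}{s!}\le d_-(g,k)\le d_+(g,k)\le(2^s+o(1))\frac{k^s}{s!}.$$

*Proof.* Separating the weights by sign gives a set $U\subseteq[r]$ and a representation $\bar g(Z)=\mathbf 1\{\alpha(Z)>\beta(Z)\}$ without ties. Here $\alpha$ is a nondecreasing function of $Z\cap U$, and $\beta$ is a nondecreasing function of $Z\setminus U$.

Let $P$ be nonempty and down-closed. Choose $Z^+\in P$ maximizing $\alpha$ and $Z^-\in P$ maximizing $\beta$. The two maxima are the values of $\alpha$ and $\beta$ at $(Z^+\cap U)\cup(Z^-\setminus U)$, so they differ. By symmetry assume $\alpha(Z^+)>\beta(Z^-)$.

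Take a minimal $Y\subseteq Z^+\cap U$ with $\alpha(Y)>\beta(Z^-)$. Then $Y$ is decisive in $P$. At the input with inactive set $Y\cup(Z^-\setminus U)$, activating any member of $Y$ changes $g$. Hence $|Y|\le s$, and Lemma 2.2 gives $w(g)=s$. Now apply Proposition 4.2 and the upper bound of Theorem 5.1. ∎

The gate that fires when at least $t$ of $r$ inputs are active has $s=r-t+1$. The same integer appears in the Gaussian theory, where the midpoint reliability threshold is asymptotic to $8s^2k\log m$ when $\log k=o(\log m)$ (Li et al., 2026). Under a free encoder it becomes the exponent of $k$.

## 7 Discussion

With no restriction on the code, the cost of a gate is set by the number of features it must find absent at once. Further tests for presence do not raise the exponent.

Two gaps remain. First, the lower bounds use Ramsey's theorem and give no useful estimate of how large $m$ must be. Some growth is unavoidable. Gaussian dictionaries are reliable for threshold gates in dimension $O_g(k\log m)$, so a bound of order $k^s$ cannot apply before $\log m$ reaches order $k^{s-1}$. We do not know whether disjunction needs order $\min\{k\log m,k^r\}$ dimensions for all $m\ge k^2$. Second, we do not know whether the logarithm in Theorem 5.1 can always be removed when $s(g)<w(g)$.

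# Appendix

## A Guide to the appendix

Appendix B establishes the normal form. Appendices C and D use it independently, for the disjunction law and the list law respectively. Besides first-order compactness, we use two results without proof.

- **Erdős (1964).** For all $k,n$ and $\delta>0$, a $k$-uniform hypergraph of density at least $\delta$ on sufficiently many vertices contains a complete $k$-partite hypergraph with parts of size $n$.
- **Product Ramsey theorem** (Graham et al., 1990). Fix $k,N,N'$ and a number of colours, and let $V_1,\dots,V_k$ be sufficiently large finite sets. Every colouring of $\prod_a\binom{V_a}N$ is constant on $\prod_a\binom{V'_a}N$ for some $V'_a\subseteq V_a$ of size $N'$.

## B Proofs for the normal form

### B.1 Proof of Lemma 3.2

Let $d=d_-(g,k)$. For some $\delta>0$ and arbitrarily large $m$, a layer of dimension $d$ is correct on a fraction at least $\delta$ of the supports. By Erdős's theorem, for every $n$ some such layer is correct on all transversals of $k$ disjoint sets $V_1,\dots,V_k$ of size $n$. Order each set.

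Raise the biases slightly, and absorb them by appending a coordinate $1$ to $\varphi$. This gives (H1) on the transversals, with $D=d+1$. A small perturbation of the stored vectors gives (H2).

Consider the first-order theory of an ordered field with constants for the coordinates of all $\varphi(x)$ and $v_I$, and with (H1)–(H3) as axioms. A finite set of axioms mentions at most $N$ features in each part and finitely many polynomial inequalities. Colour a choice of $N$-subsets of $V_1,\dots,V_k$ by the truth values of these inequalities under all substitutions of positions in the subsets. For large $n$, the colour is constant within sets $V'_a$ of size $2N$.

Interpret the mentioned features, in order, among the first $N$ elements of each $V'_a$. Two configurations of the same order type can be completed by later elements to $N$-subsets in which they occupy the same positions. They therefore give the same truth values. Thus every finite set of axioms has a real model, and compactness finishes the proof. ∎

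### B.2 Proof of Lemma 3.3

Fix $x_B$. For $t\in\mathbb Q$, let $u_t$ be the value of $\varphi$ at the point with these coordinates on $B$ and all other coordinates equal to $t$. Fix rationals $p_1<\dots<p_{D-1}<0$ and $1<q_1<\dots<q_{D-1}$, and define linear functionals
$$\lambda_j(y)=\det(u_{p_1},\dots,u_{p_{j-1}},\,y,\,u_{q_j},\dots,u_{q_{D-1}}),\qquad 1\le j\le D.$$
Put $G_{B,j}(x)=\lambda_j(\varphi(x))$. By (H2) and (H3), this function has a constant nonzero sign on $J^k$.

Fix $j<D$. For $p_j\le t<t'\le q_j$, write
$$[t,t']=\det(u_{p_1},\dots,u_{p_{j-1}},u_t,u_{t'},u_{q_{j+1}},\dots,u_{q_{D-1}}).$$
These brackets all have the same nonzero sign. Abbreviate increasing arguments $t_1<t_2<\cdots$ by their subscripts. The Plücker relation gives
$$\chi(1,2,3,4):=\frac{[13][24]}{[12][34]}=1+\frac{[14][23]}{[12][34]}>1.$$
Consequently
$$\bigl(\chi(1,2,3,4)-1\bigr)\bigl(\chi(2,3,4,5)-1\bigr)=\frac{[14][25]}{[12][45]}=\chi(1,2,4,5)>1.$$
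So $\chi>2$ for one increasing quadruple, and by (H3) for all of them.

For $t\in J$, put $\rho(t)=\lambda_{j+1}(u_t)/\lambda_j(u_t)=[p_j,t]/[t,q_j]$. Then $\rho(t')/\rho(t)=\chi(p_j,t,t',q_j)>2$ whenever $t<t'$. Subdividing the interval shows that this ratio exceeds every power of $2$. This proves property 1.

In a nontrivial linear combination of the $\lambda_j(u_t)$, two nonzero summands have equal size for at most one $t\in J$. At some $t$ all these sizes differ, so the combination is nonzero. Hence the $\lambda_j$ form a basis of the dual space, and expanding $v_I$ in this basis gives (2).

By Cramer's rule, the coefficients are rational functions of $v_I$ and the vectors $u_{p_i},u_{q_i}$. A comparison of sizes is determined by a countable family of polynomial inequalities. Since the $p_i$ and $q_i$ lie outside $J$, (H3) gives property 2. ∎

### B.3 Proof of Lemma 3.4

Identify $J$ with $\mathbb Q$ by an order isomorphism. Call a vector $y$ supported outside $C$ positive, null or negative according to the sign of $F(x+y)-F(x)$. By invariance, this depends only on the signs of the coordinates of $y$. Sums of nonnegative vectors are nonnegative, and they are positive if a summand is positive.

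Choose a signed unit vector $\epsilon e_a$, with $a\notin C$, that maximizes $F(x+\epsilon e_a)$. If it is null, then every signed unit vector is null and $F$ is constant on slices. The same conclusion is trivial if $C=[k]$.

Otherwise $\epsilon e_a$ is positive, and $\epsilon e_a\pm e_b$ is nonnegative for every other $b\notin C$. Hence $\delta\epsilon e_a+te_b$ is nonnegative for all $\delta>0$ and all $t$. Any $y$ with $\epsilon y_a>0$ is a sum of such vectors and a positive multiple of $\epsilon e_a$, so it is positive. Two different leads would assign opposite signs to some vector, which proves uniqueness. ∎

## C Proofs for disjunction

### C.1 Colours

Consider a homogeneous model of rank $D$. Use (2) with $B=\emptyset$, and drop $B$ from the notation. For $j<j'$, Lemmas 3.3 and 3.4 show that $f_{j'}-f_j$ has lead $(a,+)$ for some $a$. Give the pair $\{j,j'\}$ the colour $a$.

**Lemma C.1 (Splitting).** *Every $W\subseteq[D]$ with at least two elements splits into nonempty sets $U<V$ such that all pairs between $U$ and $V$ have one colour.*

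*Proof.* Fix points $x<y$, with strict inequality in every coordinate, and put $\sigma(F)=F(y)-F(x)$. Split $W$ between the two consecutive members whose profile difference $F$ has the largest $\sigma$. The difference $F'$ of any crossing pair satisfies
$$\sigma(F)\le\sigma(F')\le D\sigma(F).$$
By invariance, these inequalities hold for every choice of $x<y$.

Suppose that $F$ and $F'$ have different colours $a$ and $b$. Choose $D$ pairs $x^i<y^i$ with $x^i_a<x_a<y_a<y^i_a$ and
$$x_b<x^1_b<y^1_b<\dots<x^D_b<y^D_b<y_b.$$
The two leads give
$$\sigma(F')>\sum_i\bigl(F'(y^i)-F'(x^i)\bigr)\ge\sum_i\bigl(F(y^i)-F(x^i)\bigr)>D\sigma(F),$$
a contradiction. ∎

### C.2 Counting subdivided grids

For $\nu\in\mathbb Z_{\ge0}^k$, say that $W\subseteq[D]$ *carries* $\nu$ if there is a map $j$ from the grid $\{\mu:0\le\mu\le\nu\}$ to $W$ with the following property. For each grid edge from $\mu$ to $\mu+e_a$, some *midpoint* $j'\in W$ satisfies
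$$j(\mu)<j'<j(\mu+e_a),$$
and both consecutive pairs have colour $a$. The set $\Delta(W)$ of carried vectors is down-closed.

**Lemma C.2 (Grid count).** *Every nonempty $W\subseteq[D]$ satisfies $|W|\ge2|\Delta(W)|-1$.*

*Proof.* Let $L_a(W)$ be the largest number of steps in an increasing chain in $W$ whose consecutive pairs have colour $a$. Let $N(W)$ count the carried vectors with at least two nonzero coordinates. Then
$$|\Delta(W)|=1+\sum_a\lfloor L_a(W)/2\rfloor+N(W).$$
It therefore suffices to prove, by induction, that
$$1+\sum_aL_a(W)+2N(W)\le|W|.\tag{4}$$

This is clear for singletons. Otherwise split $W=U\cup V$ by Lemma C.1, with crossing colour $a$. Then
$$L_a(W)\le L_a(U)+L_a(V)+1,\qquad L_b(W)=L_b(U)+L_b(V)-\kappa_b\quad(b\ne a),\tag{5}$$
where $\kappa_b=\min\{L_b(U),L_b(V)\}$.

For $\nu$ with $\nu_a=0$, let $\eta_W(\nu)$ count the $t\ge0$ for which $W$ carries $\nu+te_a$. In a grid carrying such a vector, each layer with fixed $\mu_a$ is connected by colours other than $a$. It therefore lies, with its midpoints, wholly in $U$ or wholly in $V$. The layers in $U$ come first, and a midpoint between two layers on one side stays on that side. Hence
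$$\eta_W(\nu)\le\eta_U(\nu)+\eta_V(\nu).$$

A vector $\nu$ with at least two nonzero coordinates contributes $\eta_W(\nu)$ to $N(W)$. A vector $\nu=te_b$ with $t\ge1$ contributes $(\eta_W(\nu)-1)_+$. The first kind of contribution is subadditive. The second can exceed the sum for $U$ and $V$ by at most one, and only if both carry $te_b$. That happens for $\lfloor\kappa_b/2\rfloor$ values of $t$. Thus
$$2N(W)\le2N(U)+2N(V)+\sum_{b\ne a}\kappa_b.$$
Adding (5) and applying the induction hypothesis proves (4). ∎

### C.3 Proof of Proposition 4.2

Take a homogeneous model of rank $D=d_-(g,k)+1$. Fix $t$ coordinates of $x$, and place those features in the active positions of the given input. Fill its other positions, apart from the $s$ sensitive ones, with fixed features outside $[k]\times J$. Restrict the remaining parts to $J$ and identify $J$ with $\mathbb Q$.

We obtain a homogeneous model on $k'=k-t$ parts for a gate of arity $s$. After a possible change of sign, its score is positive when no position is active and negative when exactly one is. Apply Lemma 3.3 and Sections C.1–C.2 to this model.

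Let $\nu\in\mathbb Z_{\ge0}^{k'}$ have sum $s$, and fix a gate $I$ with $\nu_a$ features in part $a$. Say that $x$ has *type* $\mu$ if it activates none of them and exactly $\mu_a$ of those in part $a$ lie below $x_a$. Write $n_j(x)=\ell(c_j(I))+f_j(x)$.

Two nonzero summands cannot have equal size at a point of type $\mu$. A small move in their leading coordinate would break the equality while preserving the order type. Hence one summand is largest, and by invariance its index $j(\mu)$ is the same at all points of that type. This summand is positive there, and so it is positive everywhere.

Consider a grid edge, with $j=j(\mu)$ and $j''=j(\mu+e_a)$. Let $x^0$ lie on the boundary between the two types, so that exactly one feature of $I$ is active. The score at $x^0$ is negative. Some negative summand $j'$ therefore has
$$n_{j'}(x^0)\ge\max\{n_j(x^0),n_{j''}(x^0)\}.$$

The function $n_{j'}-n_j$ is negative on type $\mu$ and nonnegative at $x^0$. With any lead other than $(a,+)$, it would be larger at some point of type $\mu$ than at $x^0$. So its lead is $(a,+)$. Likewise, $n_{j''}-n_{j'}$ is nonpositive at $x^0$ and positive on type $\mu+e_a$, so it has lead $(a,+)$. Hence $j<j'<j''$, and both consecutive pairs have colour $a$.

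Thus $[D]$ carries every vector of sum at most $s$. Lemma C.2 gives $D\ge2\binom{k'+s}s-1$. ∎

### C.4 Completion of Theorem 4.1

Apply Proposition 4.2, with $t=0$ and $s=r$, to the restriction of $\mathrm{OR}_r$ to inputs with at most one active position. This gives the lower bound on $d_-$. It also gives $m_0=m_0(k,r)$ such that every layer of smaller dimension on $m_0$ features errs on some pair $(S,I)$ with $|S\cap I|\le1$.

For $m\ge m_0$, every $m_0$-subset of $[m]$ therefore contains such a wrong pair. Each such pair involves at least $k+r-1$ features, so a random $m_0$-subset contains it with probability at most $(m_0/m)^{k+r-1}$. There are thus at least $(m/m_0)^{k+r-1}$ wrong pairs. Dividing by $\binom mk\le m^k$ gives the bound on $\mathbb EX$. ∎

## D Proof of the list law

Let $k>2r$, and take a homogeneous model of $g$ of rank $D=d_-(g,k)+1$.

### D.1 A search tree for profiles

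Consider the profiles $f_{B,j}$ with $|B|\le r$, regarded as distinct when their indices differ. There are at most $(k+1)^rD$ of them. Write $B(f)$ for the set $B$ in the index of $f$.

*Compare* $f$ with $h$ by taking the lead of $f-h$ outside $B(f)\cup B(h)$. The *outcome* is the sign of this lead, or $0$. Exchanging $f$ and $h$ reverses the outcome. We do not need transitivity.

**Lemma D.1 (Balanced pivots).** *Every nonempty set $Q$ of profiles contains an $h$ such that each of the outcomes $+$ and $-$ against $h$ occurs for at most $3|Q|/4$ members of $Q$.*

*Proof.* Let $R$ be the set of $h$ that violate the bound for $+$, and suppose it is nonempty. By antisymmetry, some $h\in R$ receives the outcome $+$ from fewer than $|R|/2$ members of $R$. Hence $3|Q|/4<|Q|-|R|/2$, so $|R|<|Q|/2$. The same holds for $-$, and some $h$ violates neither bound. ∎

Starting from all the profiles, choose such a pivot and recurse on the profiles with outcomes $+$ and $-$. This builds a search tree. The path of a profile $f$ stops at its first outcome $0$.

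Let $L(f)\subseteq[k]$ consist of the sets $B(h)$ and the leading coordinates of the comparisons of $f$ with $h$, over all pivots $h$ on this path. Then
$$|L(f)|\le\Lambda:=(r+1)\bigl(1+\log_{4/3}((k+1)^rD)\bigr).\tag{6}$$
The tree and the sets $L(f)$ do not depend on the choice of a tuple $I$.

### D.2 Closed sets of terms

Fix distinct parts $a_1,\dots,a_r$ and the gate $I=((a_1,\tfrac12),\dots,(a_r,\tfrac12))$. Identify its positions with $A=\{a_1,\dots,a_r\}$. Fix also a nonempty down-closed family $P$ of subsets of $A$.

For $Z\in P$, consider the slice where $x_a=\tfrac12$ for all $a\in A\setminus Z$. On it, the expansion (2) with $B=A\setminus Z$ has constant coefficients. A *term of $Z$* is a pair $n=(Z,j)$ whose coefficient $c$ is nonzero. Write
$$Z_n=Z,\qquad f_n=f_{A\setminus Z,\,j},\qquad n(x)=\ell(c)+f_n(x).$$

A *state* is a set $Y\subseteq A$ together with a choice, for each $a\in Y$, of one of the two halves $J_a$ of $J\setminus\{\tfrac12\}$. Put $J_a=J$ for all other $a\in[k]$. A term $n$ is *available* if $Y\subseteq Z_n$. Its *region* is then
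$$R_n=\Bigl\{x\in\prod_aJ_a:\ x_a=\tfrac12\text{ for }a\in A\setminus Z_n\Bigr\}.$$

A nonempty set $\mathcal T$ of available terms is *closed* if it contains every available $n'$ that satisfies $n'(x)\ge n(x)$ for some $n\in\mathcal T$ and some $x\in R_n\cap R_{n'}$.

The next lemma makes terms from different slices respond to a pivot in the same way.

**Lemma D.2 (Pivot step).** *Let $\mathcal T$ be closed, let $h$ be a profile, and let $C\subseteq[k]$ be disjoint from $A\setminus Y$. Then either $Y$ is decisive in $P$, or there are a pair $(b,\epsilon)$ and a set $\mathcal T'\subseteq\mathcal T$ with the following properties.*

1. *For every $n\in\mathcal T'$, the lead of $f_n-h$ outside $(A\setminus Z_n)\cup C$ is $(b,\epsilon)$.*
2. *$\mathcal T'$ is closed in the next state. If $b\in A\setminus Y$, that state adds $b$ to $Y$ and takes $J_b$ to be the half on side $\epsilon$. Otherwise the state is unchanged.*

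*Proof.* Fix a value in $J_a$ for each $a\in C$. Let $R_n^C$ be the part of $R_n$ with these values. For each available term, define the cut
$$\pi(n)=\{\gamma\in\Gamma:\ \gamma\le n(x)-h(x)\text{ for some }x\in R^C_n\}.$$
Cuts are totally ordered by inclusion. Let $\mathcal T'$ consist of the members of $\mathcal T$ with the largest cut.

In this proof, the *lead of $n$* means the lead in property 1. If it is $0$, then $n-h$ is constant on $R_n^C$ and $\pi(n)$ has a maximum. If it is $(b,\epsilon)$, then $\pi(n)$ has no maximum. In that case, starting anywhere in $R_n^C$ and moving only $x_b$ toward the $\epsilon$ end of $J_b$ makes $n-h$ exceed any given element of $\pi(n)$.

*All members of $\mathcal T'$ have the same lead.* Equal cuts either both have a maximum or both do not. It remains to exclude $n,n'\in\mathcal T'$ with different nonzero leads $(b,\epsilon)$ and $(b',\epsilon')$.

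Choose $x\in R^C_n$ and $x'\in R^C_{n'}$ as follows. Place $x_b$ beyond $x'_b$ in direction $\epsilon$, and also beyond $\tfrac12$ if $b\in A\setminus Y$. Place $x'_{b'}$ in the corresponding way, in direction $\epsilon'$. These requirements are compatible, because either $b\ne b'$ or $\epsilon=-\epsilon'$.

By symmetry assume $(n-h)(x)\le(n'-h)(x')$. Moving $x_b$ further within $J_b$ preserves the order type of $(x,x',I)$, so it preserves this inequality. Thus $(n'-h)(x')$ bounds $\pi(n)$ from above. It does not bound $\pi(n')$, which is a contradiction.

*Suppose the common lead is $(b,\epsilon)$.* Then $b\notin A\setminus Z_n$ for every $n\in\mathcal T'$, so these terms stay available in the next state. Suppose that $n\in\mathcal T'$, and that an available $n'$ satisfies $n'(x)\ge n(x)$ at a common point of their new regions. Then $n'\in\mathcal T$, because regions only shrink.

By invariance, the inequality persists when we give $x_C$ the fixed values and move $x_b$ anywhere in its new interval. This interval has the same $\epsilon$ end as the old one. Hence $\pi(n')\supseteq\pi(n)$, and $n'\in\mathcal T'$. Both properties hold.

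*Suppose the common lead is $0$.* Then $n-h$ equals one constant on $R_n^C$, the same for all $n\in\mathcal T'$. The closedness of $\mathcal T$ and the maximality of the cut give, for every available $n'$,
$$n\in\mathcal T',\quad n'(x)\ge n(x)\text{ for some }x\in R^C_n\cap R^C_{n'}\quad\Longrightarrow\quad n'\in\mathcal T'.\tag{7}$$

Two distinct terms of the same $Z$ cannot both lie in $\mathcal T'$. They would agree at a point with $x_a\ne\tfrac12$ for all $a\in Z$. By Lemma 3.3, their difference has a nonzero lead outside $A\setminus Z$. A small move in that coordinate would preserve the order type and break the equality.

By (7), each $n\in\mathcal T'$ is therefore the unique largest term of $Z_n$ throughout $R_n^C$. On that region the score has constant sign and has size $n(x)$. The region contains inputs with inactive set $Y$ and inputs with inactive set $Z_n$. Hence $\bar g(Z_n)=\bar g(Y)$.

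Now let $Z\in P$ be any superset of $Y$. Take $n\in\mathcal T'$ and a point $x\in R^C_n$ with $x_a=\tfrac12$ on all of $A\setminus Y$. The score at $x$ has size $n(x)$. Its expansion on the slice of $Z$ must therefore contain a term $n'$ with $n'(x)\ge n(x)$. By (7), $n'\in\mathcal T'$, and so $\bar g(Z)=\bar g(Y)$. Since $Y\subseteq Z_n$ belongs to $P$, it is decisive in $P$. ∎

### D.3 Descending the tree

**Lemma D.3 (A decisive set on one path).** *There are a term $n$ and a set $Y\subseteq Z_n\cap L(f_n)$ that is decisive in $P$.*

*Proof.* We maintain a state, a closed set $\mathcal T$ and a node of the search tree. For every $n\in\mathcal T$, the path of $f_n$ will pass through this node, and $Y\subseteq L(f_n)$ will hold. Start at the root, with $Y=\emptyset$ and with $\mathcal T$ the set of all terms.

Let $h$ be the current pivot. Apply Lemma D.2 with $C=B(h)\setminus(A\setminus Y)$. If $Y$ is decisive, any $n\in\mathcal T$ proves the claim. Otherwise pass to $\mathcal T'$ and to the next state. There are two cases.

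- Suppose $b\notin B(h)$. For every $n\in\mathcal T'$, the lead remains $(b,\epsilon)$ when the fixed set is enlarged to $B(f_n)\cup B(h)$. Thus $b\in L(f_n)$, and the path of $f_n$ enters the child with outcome $\epsilon$. Move to that child.
- Suppose $b\in B(h)$. Since $b\notin C$, it belonged to $A\setminus Y$ and has just been added to $Y$. It lies in $L(f_n)$ because $B(h)\subseteq L(f_n)$. Stay at the same node.

Both cases preserve the maintained properties. Each step either descends a finite tree or enlarges $Y\subseteq A$, so the process stops. ∎

### D.4 Counting gates

By Lemma 2.2, some nonempty down-closed family $P$ on $[r]$ has no decisive member of size less than $w$. Use this same family for every tuple $(a_1,\dots,a_r)$ of distinct parts.

For each tuple, Lemma D.3 gives sets of positions $Y_0\subseteq Z\subseteq[r]$, with $|Y_0|=w$, and an index $j\in[D]$ such that
$$\{a_l:l\in Y_0\}\subseteq L(f_{B,j}),\qquad B=\{a_l:l\notin Z\}.$$

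There are at most $3^r$ choices of $(Y_0,Z)$, and at most $k^{r-w}$ choices of the $a_l$ with $l\notin Y_0$. These choices determine $B$. There are then $D$ choices of $j$, and by (6) at most $\Lambda^w$ choices of the remaining parts. Therefore
$$(k/2)^r\le k(k-1)\cdots(k-r+1)\le3^r\,k^{r-w}\,D\,\Lambda^w.$$

If $D>k^r$, the desired bound already holds. Otherwise $\Lambda=O_r(\log k)$, and
$$d_-(g,k)+1=D\ge6^{-r}(k/\Lambda)^w.$$
This proves the lower bound of Theorem 5.1. ∎
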